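# RANKING OBSERVATIONS VERSUS ESTIMATING OUTLIER SETS: THE WORST-CASE DELETION FACTOR IS $4-2^{-\Theta(p)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal outlier set of size $L$ consists of the $L$ observations whose deletion leaves the least residual sum of squares. A common shortcut is to rank the observations once and delete from the top. We seek the least factor $C$ such that every data set with $p$ regressors and an intercept has a ranking whose first $CL$ members do as well as the optimal $L$, for all $L$. For $p\ge 12$ we prove that this factor lies between $4-2^{-p/1000}$ and $4-2^{-24(p+1)}$. The lower bound applies to every ranking, however it is computed, even if the sum of squares may exceed the optimum by any fixed multiple. The upper bound is an existence result. For the straight line, with $L$ at most a quarter of the sample and a multiple of 26 allowed in the sum of squares, the factor is exactly 2. We also give straight line data in which the optimal outlier sets of sizes $1,\dots,m$ are pairwise disjoint.

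## I. Introduction

Let $A=\{(v_i,y_i),\ i=1,\dots,N\}$ be regression data with $v_i\in\mathbb R^p$, $p\ge1$. Repeated observations count separately. For $D\subseteq A$ put

$$F(D)=\min_{\gamma,\beta}\sum_{i\notin D}(y_i-\gamma^Tv_i-\beta)^2,\qquad F^*(L)=\min_{\#D\le L}F(D).$$

Enlarging $D$ cannot increase $F(D)$. Kashyap and Maiyuran [1993] estimate the outliers by a set attaining $F^*(L)$, and compare the resulting partitions for $L=1,2,\dots$. The associated fit is the least trimmed squares estimate [Rousseeuw, 1984].

Since the search over subsets is expensive, they propose, for $p=1$, to rank the observations by a statistic and treat the leading ones as candidate outliers. They suggest extending this to several regressors. Most of their examples encourage the idea, because the optimal sets are usually nested. In their mistyped engine knock data, however, the optimal sets of sizes four and five share only one point, an event they call a singularity.

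A ranking can only produce nested sets. We determine how much such singularities can cost the best possible ranking.

**Definition 1 (adequate ranking):** A ranking is an ordering of $A$. Let $D[t]$ denote its first $\min(\lfloor t\rfloor,N)$ members. For $C,K\ge1$, the ranking is $(C,K)$-adequate if

$$F(D[CL])\le K\,F^*(L) \tag{1.1}$$

for every integer $L\ge1$.

**Definition 2 (deletion factor):** $c_p(K)$ is the infimum of those $C$ for which every data set with $p$ regressors has a $(C,K)$-adequate ranking.

The ranking may depend on the data in any way, but not on $L$. Thus lower bounds on $c_p(K)$ apply to studentized residuals, Cook's distance, residuals from a fixed robust fit, and every procedure that deletes points in turn without restoring any.

Our main result is that, for all $K\ge1$ and $p\ge12$,

$$4-2^{-p/1000}\ \le\ c_p(K)\ \le\ 4-2^{-24(p+1)}. \tag{1.2}$$

The weaker bound $c_p(K)\le4$ follows from the known doubling argument for online bidding [Chrobak et al., 2006]. The content of (1.2) is that regression stays below 4 in every dimension and approaches 4 at an exponential rate.

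Section II gives the upper bound and Section III the lower bounds. Section IV treats the straight line, Section V gives the example with disjoint optimal sets, and Section VI compares the results with earlier work.

## II. A Ranking with Factor Below Four

**Theorem 1:** Every data set with $p$ regressors has a $(4-2^{-24(p+1)},\,1)$-adequate ranking.

See the Appendix for the proof.

**Comment:** Listing optimal sets of sizes $1,2,4,\dots$ in succession gives the factor 4. Consider $12(p+1)$ consecutive sets of this list. If they overlap appreciably, the overlap is a saving. If not, two consecutive sets have small leverage, because the leverages total at most $p+1$. Their deletion effects are then nearly additive, so part of the second set is unnecessary once the first has been deleted.

## III. Lower Bounds for All Rankings

### A) Two tools

We identify an observation $(v,y)$ with the affine function $f(\gamma)=y-\gamma^Tv$, called a *row*. A list of rows is made into a data set by adding *padding*: $n_0$ copies of $(0,0)$, and $n_0$ copies of $(v,0)$ for each coordinate unit vector $v$. Let $N$ be the total size and put $\Gamma=4\sqrt{KN}$.

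**Lemma 1:** Let $\#D<n_0$ and $\varepsilon>0$.

A. If, for some $\gamma$, all coordinates of $\gamma$ and all rows outside $D$ have magnitude at most $2\varepsilon$, then $F(D)\le4N\varepsilon^2$.

B. If $F(D)\le4KN\varepsilon^2$, then for some $\gamma$ all rows outside $D$ have magnitude at most $\Gamma\varepsilon$.

**Proof:** For A take $\beta=0$. For B take a least squares fit $(\gamma,\beta)$ to $A-D$. Each retained residual has magnitude at most $\sqrt{F(D)}$. A copy of $(0,0)$ is retained, so $|\beta|\le\sqrt{F(D)}$. Hence $|f(\gamma)|\le2\sqrt{F(D)}$ for each retained row. ∎

The coefficients of our rows depend on a large number $T$, but their multiplicities do not. We may therefore choose $T$ after $N$ and $\Gamma$.

**Definition 3 ($C$-sequence):** Let $0<a_1\le a_2\le\cdots$, with each index having one of $Q$ colors. An index $i\le n$ is *absorbed* at time $n$ if some $j$ with $i<j\le n$ has the same color. Let $X_n=a_1+\dots+a_n$, and let $Y_n$ be the sum over the indices absorbed at time $n$. The sequence is a $C$-sequence if, whenever $a_{n+1}$ exists,

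$$X_{n+1}-Y_{n+1}\le Ca_n. \tag{3.1}$$

Throughout, $\omega=24\sqrt2=33.94\ldots$

**Lemma 2:** Fix $Q$ and $C$. In each of the following cases, the $C$-sequences with the stated property have bounded length.

A. Here $\Lambda>1$ is fixed and $C<4(1-1/\Lambda)$. The property is that $a_j\ge\Lambda a_i$ whenever $i<j$ have the same color.

B. Here $0<g\le1$ is fixed and $C<4(1-2^{-1/(3g)})$. The property is that, whenever $i<j$ have the same color, $|\log_2(a_j/a_i)-t\omega|\le g$ for some integer $t\ge1$.

The Appendix contains the proof.

### B) A bound for every dimension

**Theorem 2:** For all $p\ge1$ and $K\ge1$,

$$c_p(K)\ \ge\ \frac{4(p+1)}{(p+2)^{1+1/(p+1)}}. \tag{3.2}$$

**Proof:** Put $Q=p+1$. The right side of (3.2) equals $\max_{r>1}4(1-r^{-Q})/r$. Given a smaller $C$, choose a rational $r>1$ with $Cr<4(1-r^{-Q})$.

Write $\gamma=(\lambda_1,\dots,\lambda_p)$ and $\lambda_0=1-\lambda_1-\dots-\lambda_p$. Take a large $B$ and positive integers $\theta_b=\theta_0r^b$ for $0\le b<B$, with $\theta_b=0$ for $b<0$. Let $n_0>4\theta_{B-1}$, $T>Q\Gamma$ and $\varepsilon_\tau=T^{B-\tau}$. Block $b$ has color $q=b\bmod Q$ and consists of $\theta_b-\theta_{b-Q}$ copies of the row $\varepsilon_{b-Q}\lambda_q$.

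The blocks $b,b-Q,\dots$ contain $\theta_b$ rows. Delete them, set $\lambda_q=1$, and set the other $\lambda$'s to zero. Lemma 1A gives $F^*(\theta_b)\le4N\varepsilon_b^2$.

Suppose a ranking is $(C,K)$-adequate, and let $0\le\tau\le B-Q$. Apply Lemma 1B to $D[C\theta_\tau]$ with $\varepsilon=\varepsilon_\tau$. At the resulting $\gamma$, some $|\lambda_q|\ge1/Q$. Let $b(\tau)$ be the block of color $q$ in $[\tau,\tau+Q-1]$. Each row in blocks $b(\tau),b(\tau)-Q,\dots$ has magnitude at least $T\varepsilon_\tau/Q>\Gamma\varepsilon_\tau$. Hence all $\theta_{b(\tau)}$ of these rows lie in $D[C\theta_\tau]$.

Put $b_1=b(0)$, and $b_{n+1}=b(b_n+1)$ as long as $b_n<B-Q$. Give $a_n=\theta_{b_n}$ the color of $b_n$. Counting $D[C\theta_{b_n+1}]$ color by color gives $X_{n+1}-Y_{n+1}\le Cr\,a_n$. Terms of equal color differ by a factor of at least $r^Q$, and there are at least $B/Q-1$ terms. For large $B$ this contradicts Lemma 2A. ∎

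**TABLE 1 (the bound (3.2), rounded down)**

| $p$ | 3 | 5 | 12 | 35 | 100 |
|---|---|---|---|---|---|
| bound | 2.13 | 2.47 | 3.03 | 3.52 | 3.78 |

### C) The exponential rate

**Theorem 3:** For all $p\ge1000$ and $K\ge1$, there is a data set with $p$ regressors that has no $(4-2^{-p/1000},K)$-adequate ranking.

The construction and proof are in the Appendix.

**Comment 1:** The bound (3.2) increases with $p$. The number $4-2^{-p/1000}$ is below $3.03$ for $p\le35$ and at most $3.5$ for $p\le1000$. So Table 1 and Theorems 1–3 give (1.2) for all $p\ge12$.

**Comment 2:** Theorem 2 loses a factor $r$ from the spacing of the budgets $L$, and a factor $1-r^{-Q}$ from the reuse of colors. This leaves a gap of order $(\log p)/p$. Theorem 3 makes both losses exponentially small.

First, a binary tree fits exponentially many budgets into one block, using two parameters. The tree is weighted so that moving between these budgets is never profitable.

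Second, a color recurs when the budget has been multiplied by $2^\omega$. A ranking with factor below 4 must almost exactly double its budget at each step. Since $\omega$ is badly approximable by rationals, the ranking cannot then return to a color for $\Omega(p)$ steps.

**Comment 3:** The failures in Theorems 2 and 3 occur at strongly separated partitions. The proofs use (1.1) only for certain values of $L$, and they show that $F^*(L-1)>KF^*(L)$ at each of these. Restoring an optimal outlier with residual $r_i$ gives $F^*(L-1)\le F^*(L)+r_i^2$. Thus each outlier's squared residual exceeds $K-1$ times the whole inlier sum of squares. Raising $K$ makes the interclass distance of Kashyap and Maiyuran, the residual gap divided by the inlier standard deviation, as large as desired.

**Comment 4:** Raising $n_0$ makes all these values of $L/N$ arbitrarily small. The padding also keeps the design of full rank after fewer than $n_0$ deletions, so the relevant values of $F$ are continuous in the data. Failure of all rankings amounts to finitely many strict inequalities. It therefore survives small perturbations, and the data can be taken in general position.

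## IV. The Straight Line

For one regressor, the case of the original heuristic, the factor can be found exactly if a constant loss in the sum of squares is accepted and $L\le N/4$.

**Theorem 4:** Let $p=1$.

A. For all $C<2$ and $K\ge1$, there is a data set on which every ranking violates (1.1) for some $L\le N/4$.

B. Every data set has a ranking with $F(D[2L])\le26F^*(L)$ for all $L\le N/4$.

**Proof:**

Part A. Choose $n\ge2$ with $C<2-1/(n+1)$. Take the rows $T^i\gamma$ for $i=1,\dots,n$, and a cluster of $n+1$ copies of $T^n(1-\gamma)$. Let $n_0=2(n+1)$, so that $n+1\le N/4$, and let $T>2\Gamma$. The fit $\gamma=1$ shows that $F^*(L)\le4NT^{2(n-L)}$ for $L\le n$. The fit $\gamma=0$ shows that $F^*(n+1)=0$.

Suppose (1.1) holds for all $L\le n+1$. The padding forces an exact fit to have $\gamma=\beta=0$, so $D[C(n+1)]$ contains the cluster. The set $D[C]$ does not. Let $L\le n$ be the largest integer for which $D[CL]$ misses part of the cluster.

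Apply Lemma 1B to $D[CL]$ with $\varepsilon=T^{n-L}$. The retained cluster row gives $|1-\gamma|\le\Gamma/T<1/2$. Hence the $L$ rows with $i>n-L$ must lie in $D[CL]$. Counting $D[C(L+1)]$ gives $n+1+L\le C(L+1)$. This implies $C\ge2-1/(n+1)$, a contradiction.

Part B. Write $z_i=(v_i,y_i)$. By the centerpoint theorem [Matoušek, 2002, Section 1.4], there is a point $\bar z$ such that every closed half-plane containing it contains at least $N/3$ observations.

Rank the observations in pairs, each time taking a remaining pair that maximizes $|\det(z_i-\bar z,\,z_j-\bar z)|$. If all these determinants vanish, take a pair containing a longest remaining vector $z_i-\bar z$. By Cramer's rule, or directly in the degenerate case, every later vector is a linear combination of the chosen two with coefficients in $[-1,1]$.

Fix $L\le N/4$, and let $r(z)$ be the residual function of an optimal fit. One of the half-planes $r\ge r(\bar z)$ and $r\le r(\bar z)$ has $r^2\ge r(\bar z)^2$ throughout. It contains at least $N/12$ inliers, so $Nr(\bar z)^2\le12F^*(L)$.

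The parallel line through $\bar z$ has residual $\tilde r=r-r(\bar z)$, which is linear in $z-\bar z$. The inlier values of $r$ sum to zero, so the inlier sum of $\tilde r^2$ is at most $13F^*(L)$.

Suppose $k$ of the first $L$ pairs contain no outlier. Then at most $k$ outliers remain. Assign each to a different one of these $k$ pairs. Its value of $\tilde r^2$ is at most twice the sum of $\tilde r^2$ over that pair. The sum of $\tilde r^2$ outside $D[2L]$ is therefore at most $26F^*(L)$. ∎

## V. An Example

A ranking might instead be asked to contain the optimal sets among its leading members. In that sense no constant factor is possible, even for $p=1$.

**Example 1 (disjoint optimal sets):** Fix $m$ and let $n$ be large. For $j=1,\dots,m$, let $O_j$ consist of $j$ copies of $(2\sqrt j,\ 1-j^2/(2n))$. Add the point $(-2V,\,1/2)$, where $V=\sum_j2j^{3/2}$. Add also $n$ copies each of $(1,0)$ and $(-1,0)$.

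After at most $m$ deletions, the matrix of the normal equations is $2nI+O(1)$. Thus

$$F(D)=\sum_{i\notin D}y_i^2-\frac1{2n}\Big[\Big(\sum_{i\notin D}y_i\Big)^2+\Big(\sum_{i\notin D}v_iy_i\Big)^2\Big]+O(n^{-2}).$$

The first term shows that an optimal set for a budget $L\le m$ consists of $L$ points of the clusters. If they come from clusters $j_1,\dots,j_L$, then

$$F(D)=\mathrm{const}(L,n)+\frac1n\Big[\sum_kj_k^2-2\Big(\sum_k\sqrt{j_k}\Big)^2\Big]+O(n^{-2}).$$

By the Cauchy–Schwarz inequality, the last bracket is at least $\sum_k(j_k-L)^2-L^3$. It equals $-L^3$ for $D=O_L$. So for large $n$, $O_L$ is the unique optimal set for each $L\le m$.

A candidate list containing the optimal sets for all $L\le m$ therefore needs $m(m+1)/2$ members, the largest number possible.

## VI. Discussion and Comparison

The closest work in method is [Chrobak et al., 2006]. They show that nested solutions of the $k$-median problem can match the optimal cost with $4k$ facilities, and that 4 is best possible, by reductions to and from online bidding. Definition 1 is the regression analogue of their size-competitiveness. The doubling strategy is folklore. Our proof of Lemma 2 starts from the partial sum argument that they credit to Y. Azar. A general treatment of nested solutions is given in [Lin et al., 2010].

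Their hard instance supplies a fresh, disjoint optimal set for every budget. Theorem 1 shows that no construction in a fixed number of regressors can force the factor 4. The leverage argument, the tree and the irrational recurrence of colors are what we add in order to find the dependence on dimension.

In regression, Hu et al. [2024] and Huang et al. [2024] exhibit failures of particular influence scores and greedy rules, with the change in a prediction or coefficient as the target. Our target is the residual sum of squares, and our lower bounds cover all rankings while allowing extra deletions. We know of no earlier bound of this kind for least trimmed squares.

Theorem 4B combines the centerpoint with two known devices: bases of maximal volume [Awerbuch and Kleinberg, 2008] and repeated peeling [Agarwal et al., 2008].

The results have limits. The constants in the two exponents of (1.2) are far apart. The ranking of Theorem 1 is built from optimal sets and is not a fast algorithm. The hard data sets are very large and span many orders of magnitude, so they rule out general guarantees without describing typical data. Procedures that can reverse an earlier decision about a point, such as the forward search [Atkinson and Riani, 2000], are not covered.

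## Appendix

### Proof of Theorem 1

**Step 1: a deletion inequality.** Fix $Z\subseteq A$. Let $r$ be the least squares residual vector of $A-Z$, and let $H$ be the orthogonal projection onto the column space of its design. Then $\operatorname{tr}H\le p+1$. For $W\subseteq A-Z$ put

$$s(W)=\sum_{i\in W}r_i^2,\qquad t(W)=\sum_{i\in W}H_{ii},\qquad G(W)=F(Z)-F(Z\cup W).$$

We claim that

$$G(W)\ge s(W),\qquad\text{and}\qquad G(W)\le\frac{s(W)}{1-t(W)}\ \text{ if }t(W)<1. \tag{A.1}$$

For designs of full rank this follows from Theorem 4 of [Kashyap and Maiyuran, 1993]. In general, the first inequality follows by keeping the same fit. For the second, change the fitted values by a vector $d=Hd$. Then $d\perp r$ and $\|d_W\|^2\le t(W)\|d\|^2$. The sum of squares outside $Z\cup W$ becomes $F(Z)+\|d\|^2-\|r_W-d_W\|^2$, and

$$\|r_W-d_W\|^2\le\big(\sqrt{s(W)}+\sqrt{t(W)}\,\|d\|\big)^2\le\frac{s(W)}{1-t(W)}+\|d\|^2 .$$

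This proves (A.1).

**Step 2: a saving in each group.** Let $O_n$ attain $F^*(2^n)$, let $m=12(p+1)$, and fix $a\ge3$. We find sets $E_n$, for $a\le n<a+m$, such that

$$\#E_n\le2^n,\qquad F(E_a\cup\dots\cup E_n)\le F^*(2^n),\qquad\sum_n(2^n-\#E_n)\ge2^{a-3}. \tag{A.2}$$

Let $Z$ be the set of points lying in at least two of $O_a,\dots,O_{a+m-1}$. If $\#Z\ge2^{a-3}$, take $E_n=O_n-(O_a\cup\dots\cup O_{n-1})$.

Otherwise consider the disjoint sets $W_n=O_n-Z$. Split them into $6(p+1)$ consecutive pairs. Some pair has $t(W_j)+t(W_{j+1})\le1/6$. Put $s=s(W_{j+1})$.

Let $W'$ and $W''$ consist of the $\frac78 2^j$ and the $\frac782^{j+1}$ members of $W_{j+1}$ with the largest $r_i^2$, taking all members if there are fewer. Then $s(W')\ge\frac7{16}s$ and $s(W'')\ge\frac78s$.

Since $\#(Z\cup W')\le2^j$ and $Z\cup W_j\supseteq O_j$, we have $G(W_j)\ge G(W')$. By (A.1), $s(W_j)\ge\frac56\cdot\frac7{16}s$. Applying (A.1) again,

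$$G(W_j\cup W'')\ge\Big(\frac{35}{96}+\frac78\Big)s\ge\frac65s\ge G(W_{j+1}).$$

Hence $F(O_j\cup Z\cup W'')\le F(O_{j+1})$. Take $E_{j+1}=Z\cup W''$, which has at most $2^{j+1}-2^{j-3}$ members, and take $E_n=O_n$ for the other $n$. This proves (A.2).

**Step 3: the ranking.** Put $E_n=O_n$ for $n=0,1,2$, and apply Step 2 with $a=3,\,3+m,\,3+2m,\dots$. Choose a ranking in which every $D_n=E_0\cup\dots\cup E_n$ is an initial segment.

If some group has been completed by index $n$, the last such group has $a\ge n-2m+2$, and it saves at least $2^{n-2m-1}$. If none has, then $n\le m+1$ and $\#D_n\le2^{n+1}-1$. In both cases

$$\#D_n\le2^{n+1}-2^{n-2m-1}=(4-2^{-2m})2^{n-1}.$$

For $2^{n-1}<L\le2^n$ we therefore have $\#D_n\le(4-2^{-2m})L$ and $F(D_n)\le F^*(L)$. ∎

### Proof of Lemma 2

In both cases $C<4$. Suppose the lengths are unbounded, and scale so that $a_1=1$. By (3.1), $a_n\le a_{n+1}\le4a_n$. There are finitely many colors and all the conditions on the terms are closed, so a diagonal argument gives an infinite sequence with the same properties.

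Let $i^+$ be the next index with the color of $i$. It exists for all but finitely many $i$. Put

$$\ell_i=\log_2(a_{i^+}/a_i),\qquad\ell=\liminf\ell_i,\qquad\mu=\limsup Y_n/X_n .$$

The map $i\mapsto i^+$ is injective, $i$ is absorbed at time $n$ exactly when $i^+\le n$, and $X_n\to\infty$. Therefore

$$\mu\le2^{-\ell}. \tag{A.3}$$

Let $\rho_n=a_n/X_n$. Dividing (3.1) by $X_{n+1}$ gives

$$1-Y_{n+1}/X_{n+1}\le C\rho_n(1-\rho_{n+1}).$$

Pass to a subsequence on which $\rho_n$ tends to its lower limit, or to one on which $\rho_{n+1}$ tends to its upper limit. For $\rho$ equal to either limit we obtain

$$1-\mu\le C\rho(1-\rho). \tag{A.4}$$

In particular $C\ge4(1-\mu)$. In case A, (A.3) gives $\mu\le1/\Lambda$, a contradiction.

In case B, $\mu>0$ because $C<4$. Hence $32\le\omega-g\le\ell<\infty$ and $\sqrt\mu\le2^{-16}$. By (A.4), $(2\rho-1)^2\le\mu$ for both limits. So $|2\rho_n-1|\le1.1\sqrt\mu$ for large $n$. Now

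$$\frac{a_{n+1}}{2a_n}=\frac{2\rho_{n+1}}{(2\rho_n)(2-2\rho_{n+1})},$$

and $|\log_2(1+x)|\le1.5|x|$ for $|x|\le0.01$. Thus $|\log_2(a_{n+1}/a_n)-1|\le5\sqrt\mu$ for large $n$.

For large $i$, put $k=i^+-i$. Then $|\ell_i-k|\le5k\sqrt\mu$, and $|\ell_i-t\omega|\le g$ for some integer $t\ge1$. Both $k$ and $t\omega$ are at most $1.1\ell_i$. The number $k^2-(t\omega)^2=k^2-2(24t)^2$ is a nonzero integer, so

$$1\le|k-t\omega|\,(k+t\omega)\le(5.5\,\ell_i\sqrt\mu+g)(2.2\,\ell_i).$$

Let $\ell_i\to\ell$ along a subsequence. By (A.3) and $\ell\ge32$,

$$1\le12.1\,\ell^22^{-\ell/2}+2.2\,g\ell\le0.2+2.2\,g\ell .$$

Hence $\ell\ge1/(3g)$, and $C\ge4(1-\mu)\ge4(1-2^{-1/(3g)})$. This is a contradiction. ∎

### Proof of Theorem 3

Put $Q=\lfloor(p+1)/2\rfloor\ge500$ and $h=\lfloor Q/500\rfloor$. The parameters are $u_0,\dots,u_{Q-1}$ and $\lambda_0,\dots,\lambda_{Q-1}$, where $\lambda_0=1-\sum_{q\ge1}\lambda_q$. These use $2Q-1\le p$ coordinates of $\gamma$. Any remaining coordinate occurs only in the padding.

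**Step 1: budgets.** Fix a large $B$. Choose positive multiples $\theta_0<\dots<\theta_B$ of $2^h$, and put $\delta_b=(\theta_{b+1}-\theta_b)/2^h$, so that:

- (P1) $\theta_{b+1}\le(1+25/Q)\theta_b$.
- (P2) $\delta_{b'}\le\delta_b/2$ whenever $b'\le b-Q$.
- (P3) $|\log_2(a'/a)-t\omega|\le34/Q$ whenever $a\in[\theta_b,\theta_{b+1}]$ and $a'\in[\theta_{b+tQ},\theta_{b+tQ+1}]$.

The real sequence $2^{b\omega/Q}$ satisfies these conditions strictly. So $\theta_b=2^h\lceil z\,2^{b\omega/Q}\rceil$ works for large $z$.

Block $b$, for $0\le b<B$, has color $b\bmod Q$. It contains the *levels* $\tau=b2^h+s$, for $0\le s<2^h$. The budget of this level is $L_\tau=\theta_b+s\delta_b$. By (P1),

$$L_{\tau+1}\le(1+2^{-h}/20)L_\tau. \tag{A.5}$$

**Step 2: scales.** For integers $\tau\le B2^h$, define $\varepsilon_\tau$ by $\varepsilon_{B2^h}=T$ and $\varepsilon_{\tau-1}=\varepsilon_\tau^{4h}$. Put $M_b=\varepsilon_{(b-Q+1)2^h}^{\,2}$. Then $\sqrt{M_b}\ge T$. If $\tau$ lies in block $b_\tau$, then

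$$\varepsilon_\tau\le\sqrt{M_b}\ \text{ for }b<b_\tau+Q,\qquad\varepsilon_\tau\ge M_b^{2h}\ \text{ for }b\ge b_\tau+Q. \tag{A.6}$$

**Step 3: rows.** Consider block $b$, of color $q$, and write $M=M_b$. A *node* of this block is a binary word $P=P_1\cdots P_k$ with $1\le k\le h$. It *covers* the levels $b2^h+s$ for which the $h$-digit binary expansion of $s$ begins with $P$. Let $e(P)$ be the last level it covers, so that $\varepsilon_{e(P)}\le\sqrt M$. Define

$$c_P=3b+\sum_{i=1}^kP_iM^{-2(i-1)},\qquad f_P^\pm=M^{2k-1}(u_q-c_P\lambda_q)\pm\varepsilon_{e(P)}\lambda_q .$$

Place $8\cdot2^{h-k}\delta_b$ copies of each of $f_P^+$ and $f_P^-$ at $P$. If $P_k=0$, add $2^{h-k}\delta_b$ more copies of $f_P^+$.

The *path* of a level consists of the $h$ nodes covering it. The path of $b2^h+s$ carries $(17(2^h-1)-s)\delta_b$ rows. The whole tree carries $16.5\,h\,2^h\delta_b\le0.825\,\theta_b$ rows.

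Put $U_b=\theta_b+17(2^h-1)\delta_b$. Add *filler* rows $M\lambda_q$ to block $b$ until the blocks $b,b-Q,b-2Q,\dots$ together contain exactly $U_b$ rows. This is possible because, for $b\ge Q$, (P1) and (P3) give $U_{b-Q}\le2\theta_{b-Q}\le\theta_b/10$. Consequently, for each level $\tau$ of block $b$,

$$\text{exactly }L_\tau\text{ rows of blocks }b,b-Q,\dots\text{ lie off the path of }\tau. \tag{A.7}$$

Finally take $n_0>4\theta_B$, and then $T\ge\max\{3B+1,\ 8(Q\Gamma+1)\}$.

**Step 4: every level satisfies $F^*(L_\tau)\le4N\varepsilon_\tau^2$.** Let $\tau$ lie in block $b$, of color $q$. Delete the rows in (A.7). Set $\lambda_q=1$, let $u_q$ be the value of $c$ at the node of length $h$ covering $\tau$, and set all other parameters to zero.

Rows of other colors vanish. At a node $P$ of length $k$ on the path, $|u_q-c_P|\le2M_b^{-2k}$ and $e(P)\ge\tau$. Hence $|f_P^\pm|\le2/M_b+\varepsilon_\tau\le2\varepsilon_\tau$.

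In a later block $b'$ of color $q$, every row has magnitude at most

$$(3B+1)M_{b'}^{2h-1}\le M_{b'}^{2h}\le\varepsilon_\tau,$$

by (A.6). All coordinates have magnitude at most $3B\le\varepsilon_\tau$. Lemma 1A now applies.

**Step 5: the form of a good deletion.** Say that $D$ *passes $\tau$ in block $b$* if $b_\tau\le b<b_\tau+Q$ and the following hold within the blocks $b,b-Q,\dots$:

- (i) All rows outside $D$ lie on the path of a single level of one of these blocks.
- (ii) At each node with $e(P)<\tau$, the set $D$ contains all copies of $f_P^+$ or all copies of $f_P^-$.

We claim that if $b_\tau\le B-Q$, $\#D<n_0$ and $F(D)\le4KN\varepsilon_\tau^2$, then $D$ passes $\tau$ in some block.

Take $\gamma$ from Lemma 1B and a color $q$ with $|\lambda_q|\ge1/Q$. Let $b$ be the block of color $q$ with $b_\tau\le b<b_\tau+Q$, and put $\xi=u_q/\lambda_q$. Every retained row satisfies $|f/\lambda_q|\le Q\Gamma\varepsilon_\tau$.

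Consider one of the blocks $b,b-Q,\dots$, with scale $M$. By (A.6), $M\ge T\varepsilon_\tau$, so none of its fillers is retained. A retained row at a node $P$ of length $k$ gives

$$M^{2k-1}|\xi-c_P|\le(Q\Gamma+1)\sqrt M\le M/8,$$

that is,

$$|\xi-c_P|\le M^{-2(k-1)}/8. \tag{A.8}$$

Nodes of different blocks have values of $c$ at least 1 apart, so they cannot both satisfy (A.8). If two nodes of one block first differ at digit $i$, their values are at least $M^{-2(i-1)}-2M^{-2i}>M^{-2(i-1)}/4$ apart. They cannot both satisfy (A.8) either. So of any two nodes with retained rows, one is a prefix of the other. This proves (i).

If both signs are retained at $P$, subtracting the two rows gives $\varepsilon_{e(P)}\le Q\Gamma\varepsilon_\tau$. This is impossible when $e(P)<\tau$, since then $\varepsilon_{e(P)}\ge T\varepsilon_\tau$. This proves (ii).

**Step 6: the cost of staying in a block.** Let $\nu_q(D)$ be the number of rows of color $q$ in $D$. Suppose $D$ passes some level in block $b$, of color $q$. We claim that there is a level $j$ of block $b$ such that

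$$\nu_q(D)\ge L_j, \tag{A.9}$$

and such that every $D'\supseteq D$ which passes a level $\sigma>j$ in block $b$ satisfies

$$\nu_q(D')\ge L_j+4(L_\sigma-L_j). \tag{A.10}$$

Any such $\sigma$ must itself lie in block $b$.

Suppose first that the path in (i) belongs to an earlier block. By (P2) it carries at most $16(2^h-1)\delta_b$ rows, which is the number on the path of the last level of block $b$. Take $j$ to be that last level. Then (A.9) holds and (A.10) is vacuous.

Otherwise let $j$ be the level whose path occurs in (i). Then (A.7) gives (A.9). For $\sigma>j$, let $P$ be the shortest node covering $j$ but not $\sigma$, and let $k$ be its length. Then $e(P)<\sigma$ and $\sigma-j<2\cdot2^{h-k}$. By (ii), $D'$ contains at least $8\cdot2^{h-k}\delta_b\ge4(L_\sigma-L_j)$ rows at $P$. These lie on the path of $j$, so they are additional to the rows in (A.7). This proves (A.10).

Taking $D'=D$ shows that a set passing $\tau$ has at least $L_\tau$ members. With Steps 4 and 5, this gives the inequality used in Comment 3 of Section III.

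**Step 7: from a ranking to a sequence.** Let $C=4-2^{-p/1000}$, and suppose a ranking is $(C,K)$-adequate. Put $D_\tau=D[CL_\tau]$. By Steps 4 and 5, $D_\tau$ passes $\tau$ in some block whenever $b_\tau\le B-Q$.

Put $\eta=2^{-Q/500}$ and $C'=4-0.6\eta$. Since $\eta\le2^{-p/1000}$ and $2^{-h}\le2\eta$, (A.5) gives

$$CL_{\tau+1}\le C'L_\tau. \tag{A.11}$$

Start with $\tau_1=0$. Given $\tau_n$, choose a block $k_n$ in which $D_{\tau_n}$ passes $\tau_n$. Let $q_n$ be its color and $j_n$ the level supplied by Step 6. Put $a_n=L_{j_n}$, with color $q_n$.

Stop if $k_n\ge B-Q$. Otherwise let $\tau_{n+1}$ be the least $\tau>\max(\tau_n,j_n)$ such that $D_\tau$ does not pass $\tau$ in block $k_n$. This is at most the first level of block $k_n+1$, so

$$k_n<k_{n+1}\le k_n+Q.$$

The sequence $a_n$ is therefore increasing and has at least $B/Q-1$ terms.

Let $\sigma=\tau_{n+1}-1$, so that $\sigma\ge\max(\tau_n,j_n)$. Either $\sigma=j_n$, or $\sigma>j_n$ and $D_\sigma$ passes $\sigma$ in block $k_n$. In both cases Step 6 gives

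$$\nu_{q_n}(D_{\tau_{n+1}})\ge a_n+4(L_\sigma-a_n).$$

By (A.9), also $\nu_{q_i}(D_{\tau_{n+1}})\ge a_i$ for every $i\le n+1$. In particular $a_{n+1}\le4\theta_{k_n+1}$, so (P3) excludes $k_{n+1}=k_n+Q$. Thus index $n$ is not absorbed at time $n+1$.

The unabsorbed indices have distinct colors. Counting $D_{\tau_{n+1}}$ color by color and using (A.11), we get

$$X_{n+1}-Y_{n+1}+4(L_\sigma-a_n)\le CL_{\sigma+1}\le C'L_\sigma .$$

Since $C'<4$ and $L_\sigma\ge a_n$, it follows that $X_{n+1}-Y_{n+1}\le C'a_n$.

So $(a_n)$ is a $C'$-sequence. By (P3), it has the property in Lemma 2B with $g=34/Q$. Since $\eta\le1/2$,

$$4(1-2^{-1/(3g)})=4-4\cdot2^{-Q/102}\ge4-4\eta^4\ge4-0.5\eta>C'.$$

Lemma 2B therefore bounds the length of the sequence by a number depending only on $p$. Taking $B$ large enough gives a contradiction. ∎
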